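\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}

\begin{document}

\title{Lowest reward and detection time of symmetric Bellman solutions for the repeated harmony game with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the repeated harmony game, the Bellman optimality equation has a symmetric memory-1 solution that defects at every second step. We determine how poor, and how hard to recognize, deterministic symmetric solutions become with memory $m$.
First, for each $m$ and all discount factors $\gamma$ sufficiently close to 1, we find the lowest long-term reward exactly. It exceeds the minimax reward $S$ by $e^{-(H(f)+o(1))m}$ if the reward ratio $f=(R-S)/(R-P)$ is rational, and by $e^{-(2H(f)+o(1))m}$ for almost every $f$, where $H$ is the binary entropy.
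Second, we consider All-C agents who explore at a fixed rate and earn more than $S$ on average. As $m\to\infty$ and $\gamma\to1$, distinguishing them from the noise-free play of an unknown solution with an unknown initial state takes $\exp[(1+o(1))\min\{m\ln(1/\kappa),I/(1-\gamma)\}]$ steps, with explicit constants $\kappa$ and $I$. The lower bound rests on a construction for patient agents that enforces any uniformly individually rational play with only a constant amount of memory beyond that needed to generate it.
\end{abstract}

\maketitle

\section{Introduction}

A sufficiently large additional reward for cooperation turns a social dilemma into a harmony game, in which cooperation is both dominant and best for everyone. Komatsu \cite{Komatsu2026} showed that this does not settle the repeated game. Following the analysis of the prisoner's dilemma by Usui and Ueda \cite{Usui2021}, that study found three symmetric memory-1 solutions of the Bellman optimality equation: All-C, Win-stay Lose-shift, and the Frequent Handshake (FH), which alternates between mutual cooperation and mutual defection. It ended with two concerns. One is that a solution can lose reward forever. The other is that, in richer settings, it may be hard to tell whether observed defections are strategic or result from unfinished learning.

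Several results on longer memory are known. Ueda \cite{Ueda2023} constructed symmetric memory-2 solutions for the prisoner's dilemma. The folk theorem \cite{Fudenberg1986} has been extended to bounded memory by Mailath and Olszewski \cite{Mailath2011} and by Barlo, Carmona, and Sabourian \cite{Barlo2016}, and strict equilibria with bounded memory are locally stable under Q-learning with suitable schedules \cite{Ashkenazi2024}. These folk theorems choose the memory after the target payoff and the accuracy, so they do not identify what a given memory can support. Statistical tests have been developed for equilibrium play \cite{Babichenko2017,Gauthier2026} and for algorithmic collusion \cite{Hartline2024}. To our knowledge, however, the length of the record needed to exclude all equilibria with a given memory has not been determined.

In this study, we give sharp answers to both concerns for deterministic symmetric solutions with memory $m$. For agents who are sufficiently patient given $m$, we find the lowest long-term reward (Theorem~\ref{exact}) and its exponential rate of approach to the minimax reward, for rational and for almost all reward ratios (Theorem~\ref{rate}). We then find the exact exponent of the time needed to tell exploring All-C agents from the noise-free play of some solution, when the former earn more than the minimax reward (Theorem~\ref{detect}). Its lower bound requires a folk theorem for entire plays whose memory is optimal up to an additive constant (Theorem~\ref{extension}).

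We borrow several ideas. Restarting the worst play after a deviation is due to Abreu \cite{Abreu1988}. De Bruijn sequences and entropy were used in games with bounded recall by Lehrer \cite{Lehrer1988} and Peretz \cite{Peretz2012}. Cycle joining is a classical method for shift registers \cite{Golomb1967}, and our count of repeated words is of the kind used by Arratia and Waterman \cite{Arratia1985}.

Sec.~\ref{model} fixes the notation, and Sec.~\ref{Bellman} gives restrictions on symmetric solutions and two constructions. The lowest reward is obtained in Sec.~\ref{reward} and the detection time in Sec.~\ref{detection}. Sec.~\ref{summary} concludes. The two longer proofs are given in \ref{appA} and \ref{appB}.

\section{Model \label{model}}

Agents A and B repeatedly choose $C$ or $D$, with discount factor $\gamma\in(0,1)$. We call the joint actions in $\Omega=\{CC,CD,DC,DD\}$ \emph{letters}, and write A's action first. They give A the rewards $r_A=R,S,T,P$, respectively, where $R>T>P$ and $R>S>P$. The \emph{mirror image} $x^*$ of a letter or word $x$ is obtained by exchanging the agents, and $r_B(x)=r_A(x^*)$. We work with the losses $u_i=R-r_i$:
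\begin{equation}
\begin{aligned}
u_A(CC)&=0, & u_A(CD)&=s=R-S,\\
u_A(DC)&=t=R-T, & u_A(DD)&=p=R-P .
\end{aligned}
\end{equation}
Thus, $0<s<p$ and $0<t<p$. The game is fixed throughout.

The letters $CC$ and $DD$ are \emph{even}, and the other two are \emph{odd}. A deviation by one agent always changes the parity. In particular, it never turns $x$ into the \emph{opposite} letter $\bar x$, in which both actions are changed.

A memory-$m$ \emph{state} is a word $h\in\Omega^m$. The state $hx$ is obtained by appending $x$ and deleting the oldest letter. A pair of deterministic strategies is a map $\pi=(\pi_A,\pi_B):\Omega^m\to\Omega$. From each state $h$, it generates a \emph{play} $x_0x_1\cdots$, whose discounted loss is
\begin{equation}
\ell_i(h)=\sum_{j\ge0}\gamma^ju_i(x_j).
\end{equation}

\section{Bellman optimality equation with memory $m$ \label{Bellman}}

As in Ref.~\cite{Komatsu2026}, the opponent in the Bellman optimality equation is greedy:
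\begin{equation}
\begin{gathered}
Q_A(h,a)=r_A(x)+\gamma\max_{a'}Q_A(hx,a'),\qquad x=(a,\pi_B(h)),\\
Q_B(h,a)=Q_A(h^*,a),\qquad \pi_i(h)=\operatorname*{argmax}_aQ_i(h,a).
\end{gathered}\label{BOE}
\end{equation}
We also follow that reference in excluding ties. The resulting map $\pi$ is called a \emph{symmetric solution}. Equivalently, $\pi(h^*)=\pi(h)^*$ and
\begin{equation}
u_i(x)+\gamma\ell_i(hx)>\ell_i(h) \label{IC}
\end{equation}
for every state $h$ and agent $i$, where $x$ is obtained from $\pi(h)$ by changing the action of $i$. The correspondence is $Q_A(h,a)=R/(1-\gamma)-u_A(x)-\gamma\ell_A(hx)$, with $x$ as in Eq.~(\ref{BOE}). A solution remains a solution for any longer memory, because the older letters can be ignored.

\subsection{Restrictions on symmetric solutions}

\begin{lem}\label{IR}
Every symmetric solution satisfies $\ell_i(h)\le s/(1-\gamma)$. The inequality is strict if $\pi(h)=DD$.
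\end{lem}

\begin{pf}
Let $L=\max_h\ell_i(h)$. The action $C$ loses at most $s$ in the current step, so $\ell_i(h)\le s+\gamma L$ for all $h$. Hence, $L\le s/(1-\gamma)$. If $\pi(h)=DD$, then Eq.~(\ref{IC}) gives $\ell_i(h)<s+\gamma L$. \qed
\end{pf}

We call a state \emph{even} if all its letters are even.

\begin{lem}\label{even}
The play of a symmetric solution from an even state contains no odd letter.
\end{lem}

\begin{pf}
If $h$ is even, then $h=h^*$ and $\pi(h)=\pi(h)^*$. Thus, the next state is even as well. \qed
\end{pf}

\subsection{Explicit solutions}

The first construction generalizes the FH strategy and needs no additional memory.

\begin{lem}\label{restart}
Let $\varphi$ assign an even letter to each even state. If all plays of $\varphi$ have discounted loss less than $s/(1-\gamma)$, then $\varphi$ extends to a symmetric solution with the same memory.
\end{lem}

\begin{pf}
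Let $h_0$ be an even state with the largest loss, $L$. Put $\psi(h)=h$ if $h$ is even. Otherwise, let $w$ be the part of $h$ after its last odd letter, and let $\psi(h)$ be the last $m$ letters of the concatenation of $h_0$ and $w$. Then $\psi(hx)=\psi(h)x$ for even $x$, and $\psi(hx)=h_0$ for odd $x$.

Define $\pi=\varphi\circ\psi$, which is symmetric. Every state has loss at most $L$, and every deviation leads to a state with loss $L$. If $\pi(h)=DD$, Eq.~(\ref{IC}) follows from $s+\gamma L>L$. If $\pi(h)=CC$, it follows from $t+\gamma L>\gamma L\ge\ell_i(h)$. \qed
\end{pf}

The second construction also allows odd letters in the play.

\begin{thm}\label{extension}
For every $\delta\in(0,s)$, there are an integer $K$ and $\gamma_0<1$ with the following property. Let $\gamma>\gamma_0$ and $k\ge1$, and let $Y=y_1y_2\cdots$ be a sequence of letters such that
\begin{enumerate}
\item[(i)] all occurrences in $Y$ and $Y^*$ of the same word of length $k$ are followed by the same letter;
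\item[(ii)] $\sum_{j\ge0}\gamma^ju_i(y_{n+j})\le(s-\delta)/(1-\gamma)$ for all $n\ge1$ and both agents $i$.
\end{enumerate}
Then, for each $m\ge k+K$, some symmetric memory-$m$ solution plays $y_{m+1}y_{m+2}\cdots$ from the state $y_1\cdots y_m$.
\end{thm}

Every play of a symmetric memory-$m$ solution satisfies (i) with $k=m$ and (ii) with $\delta=0$. The theorem is therefore optimal apart from $\delta$ and the additive constant $K$. Neither $K$ nor $\gamma_0$ depends on $k$, although the period of $Y$ may be exponential in $k$.

The difficulty is that a punished agent may deviate repeatedly until the memory is filled with a piece of $Y$, at which point the punishment is forgotten. In \ref{appA}, we block every such attempt by prescribing the opposite of the next letter of $Y$ at a suitable moment, while keeping the value of the punishment almost unchanged.

\section{Lowest long-term reward \label{reward}}

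An \emph{$m$-cycle} is a cyclic word over $\{CC,DD\}$ whose windows of length $m$ are all distinct. In other words, it is a simple cycle of the binary de Bruijn graph. Its \emph{frequency} is its proportion of letters $DD$. Put
\begin{equation}
f=\frac sp=\frac{R-S}{R-P},
\end{equation}
and let $f_m$ be the largest frequency of an $m$-cycle that is strictly below $f$.

\begin{thm}\label{exact}
For each $m$ and all $\gamma$ sufficiently close to 1, the minimum of the long-term average reward over all symmetric memory-$m$ solutions, initial states, and agents is
\begin{equation}
V_m=R-pf_m=S+p(f-f_m).
\end{equation}
\end{thm}

\begin{pf}
Let $g_i(h)$ be the long-term average loss. The transient and the period of a play have total length at most $4^m$. Hence, the partial sums of $u_i-g_i(h)$ along the play are at most $4^mp$ in absolute value, and summation by parts gives
\begin{equation}
\left|\ell_i(h)-\frac{g_i(h)}{1-\gamma}\right|\le4^mp. \label{Abel}
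\end{equation}

Consider a symmetric solution. By Lemma~\ref{even}, its play from an even state $h'$ ends in an $m$-cycle, say of frequency $f'$. The average of $\ell_i$ over this cycle is $pf'/(1-\gamma)$. Either $f'=0$ or the cycle contains $DD$, so Lemma~\ref{IR} gives $f'<f$. Thus, $g_i(h')\le pf_m$.

From an arbitrary state $h$, agent $i$ can take the same action as the opponent for $m$ steps, because the opponent's strategy is deterministic. This leads to an even state $h'$. Iterating Eq.~(\ref{IC}) gives $\ell_i(h)\le mp+\ell_i(h')$, and Eq.~(\ref{Abel}) then yields
\begin{equation}
g_i(h)\le pf_m+(1-\gamma)(m+2\cdot4^m)p.
\end{equation}
The number $g_i(h)$ belongs to a finite set that does not depend on $\gamma$. Therefore, $g_i(h)\le pf_m$ when $\gamma$ is close to 1.

Conversely, let $\varphi$ follow an $m$-cycle of frequency $f_m$, and let it lead every other even state to this cycle along a shortest path of even letters. Since $pf_m<s$, Eq.~(\ref{Abel}) shows that Lemma~\ref{restart} applies when $\gamma$ is close to 1. \qed
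\end{pf}

An $m$-cycle containing $DD$ has no run of more than $m$ letters $CC$. The least positive frequency is thus $1/(m+1)$, attained by $DD(CC)^m$, and
\begin{equation}
V_m<R\quad\Longleftrightarrow\quad\frac{mR+P}{m+1}>S .
\end{equation}
For $m=1$, this is the condition for the FH strategy in Ref.~\cite{Komatsu2026}.

To describe large $m$, let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and let $\Delta(N)$ be the distance from $f$ to the largest fraction strictly below $f$ with denominator at most $N$.

\begin{thm}\label{rate}
For every $\zeta\in(0,H(f))$ and all sufficiently large $m$,
\begin{equation}
p\,\Delta\!\left(e^{(H(f)+\zeta)m}\right)\le V_m-S\le p\,\Delta\!\left(e^{(H(f)-\zeta)m}\right). \label{sandwich}
\end{equation}
Consequently,
\begin{equation}
\lim_{m\to\infty}\frac1m\ln\frac1{V_m-S}=
\begin{cases}H(f)&\text{if $f$ is rational},\\ 2H(f)&\text{for Lebesgue-almost every $f$}.\end{cases}
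\end{equation}
\end{thm}

\begin{pf}
The fraction that defines $\Delta(e^{(H(f)-\zeta)m})$ tends to $f$. By Lemma~\ref{cycles} of \ref{appB}, it is the frequency of an $m$-cycle for large $m$. This proves the upper bound and shows that $f_m\to f$.

Next, take an $m$-cycle of frequency $f_m$ and length $n$. A uniformly chosen window has entropy $\ln n$, and each of its $m$ letters has entropy $H(f_m)$. Subadditivity gives $n\le e^{mH(f_m)}$. The denominator of $f_m$ divides $n$, which proves the lower bound.

It remains to estimate $\Delta(N)$ for integers $N$. Let $a/b<f\le a'/b'$ be neighbors in the Farey sequence of order $N$. Then $a'/b'-a/b=1/(bb')$ and $b+b'>N$ \cite[Ch.~III]{Hardy}. If $f$ is rational, then $f=a'/b'$ for large $N$, and $\Delta(N)=1/(bb')$ is of order $1/N$.

For almost every $f$ and every $\sigma>0$, the Borel--Cantelli lemma provides $c>0$ such that every fraction with denominator $d$ is at distance at least $cd^{-2-\sigma}$ from $f$. Thus, $\Delta(N)\ge cN^{-2-\sigma}$. Put $b_1=\min(b,b')$ and $b_2=\max(b,b')>N/2$. From $cb_1^{-2-\sigma}\le1/(b_1b_2)$, we obtain $b_1\ge(cN/2)^{1/(1+\sigma)}$. Since $\Delta(N)\le1/(b_1b_2)$ and $\sigma$ is arbitrary, $\Delta(N)=N^{-2+o(1)}$. \qed
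\end{pf}

For the rewards $(R,T,S,P)=(3,2,1,0)$ used in Ref.~\cite{Komatsu2026}, we have $f=2/3$. The FH strategy gives $V_1=3/2$, whereas $V_m=1+(2^{2/3}/3)^{m+o(m)}$.

\section{Distinguishing solutions from exploration \label{detection}}

Suppose that both agents have learned All-C but still use the $\epsilon$-greedy method. They defect independently with a fixed probability $q=\epsilon/2\in(0,1/2]$, producing independent letters $X_1,X_2,\dots$. We assume that their mean reward exceeds $S$, that is,
\begin{equation}
\bar u=q(1-q)(s+t)+q^2p<s. \label{mean}
\end{equation}
Let $E_n$ be the set of words of length $n$ that begin the play of some symmetric memory-$m$ solution from some state. The \emph{detection time} is
\begin{equation}
\tau=\min\{n:X_1\cdots X_n\notin E_n\}.
\end{equation}

This time governs all statistical tests. Suppose that a test, after seeing a word $w$ of length $n$, reports a solution with probability $\chi(w)$ and exploration otherwise. Put $\chi_0=\min_{w\in E_n}\chi(w)$. Its error probability is at least $\chi_0\Pr(\tau>n)$ under exploration, and equals $1-\chi_0$ under the worst solution and initial state. The sum is at least $\Pr(\tau>n)$, and the indicator of $E_n$ attains this value.

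Let $\kappa=q^2+(1-q)^2$ be the probability of an even letter, and define
\begin{equation}
\Lambda(\theta)=\ln\mathbb E\,e^{\theta u_A(X_1)},\qquad
I(x)=\sup_{\theta\ge0}\left[\theta x-\int_0^\theta\frac{\Lambda(y)}y\,dy\right].
\end{equation}
We abbreviate $I(s)$ to $I$.

\begin{thm}\label{detect}
Assume Eq.~(\ref{mean}), and let $m\to\infty$ and $\gamma\to1$ at arbitrary relative speeds. Then $0<I<\infty$ and
\begin{equation}
\frac{\ln\tau}{\Phi}\to1\ \text{ in probability},\qquad
\Phi=\min\left\{m\ln\frac1\kappa,\ \frac I{1-\gamma}\right\}. \label{law}
\end{equation}
If, in addition, $\limsup(1-\gamma)m\ln(1/\kappa)<I$, then $\tau\kappa^m$ and its reciprocal are bounded in probability.
\end{thm}

\begin{pf}
We first estimate the tail of $U=(1-\gamma)\sum_{j\ge0}\gamma^ju_A(X_{j+1})$. For every real $\theta$,
\begin{equation}
(1-\gamma)\ln\mathbb E\,e^{\theta U/(1-\gamma)}=(1-\gamma)\sum_{j\ge0}\Lambda(\theta\gamma^j)\longrightarrow\int_0^\theta\frac{\Lambda(y)}y\,dy,
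\end{equation}
because the middle expression is a Riemann sum with nodes $\theta\gamma^j$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{Dembo} states that, when this limit is finite and differentiable on $\mathbb R$, a large deviation principle holds with its Legendre transform as the rate. Here, the derivative $\Lambda(\theta)/\theta$ increases from $\bar u$ to $p$ on $(0,\infty)$. Hence, $I(x)$ is finite, positive, increasing, and continuous on $(\bar u,p)$, and
\begin{equation}
\Pr(U\ge x)=\exp\left[-\frac{I(x)+o(1)}{1-\gamma}\right]\qquad(\bar u<x<p). \label{LD}
\end{equation}

\emph{Upper bound.} By Lemma~\ref{even}, no play contains $m$ consecutive even letters and a later odd letter. The mean waiting time for the even run is $(\kappa^{-m}-1)/(1-\kappa)$, and the odd letter takes a further $1/(1-\kappa)$ steps on average. Thus,
\begin{equation}
\mathbb E\tau\le\frac{\kappa^{-m}}{1-\kappa}. \label{up1}
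\end{equation}
Next, fix $\delta\in(0,p-s)$, and cut the record into blocks of length $n_1=\lceil\ln(2p/\delta)/(1-\gamma)\rceil$. Since $p\gamma^{n_1}\le\delta/2$, the discounted loss of A within a block exceeds $s/(1-\gamma)$ with probability at least $\Pr(U\ge s+\delta)$. By Lemma~\ref{IR}, no play contains such a block. Hence, $\mathbb E\tau\le n_1/\Pr(U\ge s+\delta)$. As $\delta$ is arbitrary, this bound and Eqs.~(\ref{LD}) and (\ref{up1}) give $\mathbb E\tau\le e^{(1+o(1))\Phi}$. Markov's inequality now proves the upper bounds in both assertions.

\emph{Lower bound.} Fix $\delta\in(0,s-\bar u)$, and take $K$ from Theorem~\ref{extension}. Put
\begin{equation}
m'=\lfloor\Phi/\ln(1/\kappa)\rfloor\le m,\qquad k=m'-K,\qquad n'=n+m'.
\end{equation}
Let $Y$ consist of $m'$ fresh independent letters distributed as $X_1$, then $X_1\cdots X_n$, and then $CC$ forever. If $Y$ satisfies (i) and (ii), Theorem~\ref{extension} with memory $m'$ gives $\tau>n$.

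Replacing a tail by $CC$ cannot increase a loss. Therefore, (ii) fails with probability at most $2n'\Pr(U\ge s-\delta)$.

If (i) fails, there are positions $k\le i\le j$ such that the window of length $k$ ending at $i$ equals the window ending at $j$ or its mirror image, with conflicting successors. We must have $i<n'$, since otherwise both successors are $CC$. We may assume $j\le n'+k$, since all later windows equal $(CC)^k$. There are three cases.
\begin{itemize}
\item If $i=j$, the window equals its mirror image. This has probability $\kappa^k$.
\item If $i+k\le j\le n'$, the windows are independent. Each of the two equalities has probability $\kappa^{2k}$.
\item For each $i$, at most $2k$ other values $j>i$ remain. Reveal $Y$ from right to left. Each letter of the earlier window must then take a value that is already determined. Each equality thus has probability at most $(1-q)^{2k}$.
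\end{itemize}
Consequently, (i) fails with probability at most $n'\kappa^k+(n'\kappa^k)^2+4kn'(1-q)^{2k}$. Since $(1-q)^2<\kappa$ and probabilities are at most 1, there is a constant $c_\delta$ such that
\begin{equation}
\Pr(\tau\le n)\le(n+m')\left[c_\delta e^{-\Phi}+2\Pr(U\ge s-\delta)\right]. \label{low}
\end{equation}
Given $\zeta\in(0,1)$, choose $\delta$ with $I(s-\delta)>(1-\zeta/2)I$. By Eq.~(\ref{LD}), the right-hand side tends to zero for $n\le e^{(1-\zeta)\Phi}$. This proves Eq.~(\ref{law}).

Under the additional assumption, $e^{-\Phi}=\kappa^m$ eventually, and we can fix $\delta$ such that $\Pr(U\ge s-\delta)=o(\kappa^m)$. Then Eq.~(\ref{low}) gives $\Pr(\tau\le x\kappa^{-m})\le c_\delta x+o(1)$ for each $x>0$. \qed
\end{pf}

For $(R,T,S,P)=(3,2,1,0)$, Eq.~(\ref{mean}) holds for every $\epsilon$. At $\epsilon=1$, we have $\kappa=1/2$, and the supremum defining $I$ is attained at $\theta=\ln(1+\sqrt2)$, giving $I\approx0.21$. For sufficiently patient agents, fair coin tossing therefore remains exactly consistent with a symmetric solution for a time of order $2^m$.

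\section{Summary \label{summary}}

We quantified the two problems raised by the FH strategy. For sufficiently patient agents, the lowest long-term reward with memory $m$ is determined by the frequencies of simple cycles in the binary de Bruijn graph. Its distance from the minimax reward decays with exponent $H(f)$ for rational $f$ and $2H(f)$ for almost every $f$. Under Eq.~(\ref{mean}), excluding a strategic explanation for exploratory defections takes a time exponential in the smaller of $m\ln(1/\kappa)$ and $I/(1-\gamma)$. Checking only the two restrictions in Lemmas~\ref{IR} and \ref{even} already attains the optimal exponent.

The detection result concerns a passive observer of one trajectory, and solutions played without noise from an unknown initial state. It does not cover an observer who can reset the state. Our results also concern the existence of solutions, and do not estimate how often Q-learning reaches them from unbiased initial values.

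\appendix

\section{Proof of Theorem~\ref{extension} \label{appA}}

We construct an automaton that reads the letters played and outputs the next prescribed letter. We then show that its state depends only on the last $k+K$ letters, and verify Eq.~(\ref{IC}).

\subsection{The punishment}

Choose a prime $b$ with $\eta=p/b\le\delta/8$, and an integer $a$ such that $g=a\eta$ satisfies
\begin{equation}
s-\delta/2\le g\le s-3\eta .
\end{equation}
Then $0<a<b$. The \emph{excess} $\xi_i(w)$ of a finite word $w$ is the sum of $u_i-g$ over its letters.

A \emph{register} is a word $v$ of $b-1$ even letters. It outputs $DD$ if it contains fewer than $a$ letters $DD$, and $CC$ otherwise. Suppose that its own outputs are shifted into it. After at most $b-1$ steps, it contains $a-1$ or $a$ letters $DD$. From then on, any $b$ consecutive outputs contain exactly $a$ letters $DD$ and have zero excess. Let $\beta(v)$ be the discounted sum of $u_i-g$ over all its outputs. Summation by parts gives $|\beta(v)|\le\beta_0=2bp$.

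A \emph{plan} $(w,v)$ consists of a finite word and a register. It outputs the first letter of $w$, or the output of $v$ if $w$ is empty. Its \emph{level} for agent $i$ is
\begin{equation}
z_i(w,v)=\xi_i(w)+\beta(v).
\end{equation}
Choose $Z$ with $Z(p-g)\ge2\beta_0+p$. The \emph{restart plan} is $((DD)^Z,(CC)^{b-1})$. Its level $z_0$ is the same for both agents, and $z_0\ge\beta_0+p$.

The \emph{ordinary update} of a plan on reading $x$ is as follows. If $x$ has the parity of the output, delete the first letter of $w$, or shift $x$ into $v$ if $w$ is empty. Otherwise, replace the plan by the restart plan.

Since $a$ and $b-a$ are coprime, for each integer $n$ we can fix a word $\omega(n)$ of the form $DD\cdots DD\,CC\cdots CC$ with excess $n\eta$. Its suffixes have excess at most $\max(n\eta,0)$. Choose $n_0$ with $|s+t-2g+n_0\eta|\le\eta$, and define
\begin{equation}
\begin{gathered}
G(CC)=DD\,\omega(a-b),\qquad G(DD)=CC\,\omega(a),\\
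G(y)=\bar y\,y\,\omega(n_0)\quad\text{for odd }y.
\end{gathered}
\end{equation}
Each $G(y)$ begins with $\bar y$. Its excess is zero for even $y$, and at most $\eta$ in absolute value for odd $y$. All its suffixes have excess at most $g+\eta<p$. The suffixes of $G(CC)$ and $\omega(-1)$ have nonpositive excess.

Let $W_0$ be the greatest length of the words $G(y)$ and $\omega(-1)$, and put
\begin{equation}
J=4b,\qquad W=Z+(J+2)W_0,\qquad M=N+J+2,\qquad K=3M,
\end{equation}
where $N\ge2W+b$ will be chosen below.

\subsection{The automaton}

A letter \emph{agrees} if the preceding $k$ letters occur in $Y$ or $Y^*$ and it is their successor there. This successor is unique by (i). The automaton stores the last $k$ letters and the length $\rho$ of the current run of agreeing letters, capped at $M$. If $\rho<M$, it also stores a plan $(w,v)$. Initially, it stores $(CC)^k$, $\rho=0$, and the restart plan. When $\rho\ge1$, the stored letters occur in $Y$ or $Y^*$, and we denote their successor by $y$. There are three kinds of steps.

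\begin{enumerate}
\item \emph{Following step} ($\rho=M$). Output $y$. If the letter played disagrees, adopt the restart plan.
\item \emph{Ordinary step} ($\rho<N$). Put $\hat w=w$. Use the output and the ordinary update of $(\hat w,v)$.
\item \emph{Blocking step number $j$} ($\rho=N+j$, $0\le j\le J+1$). Put
\begin{equation}
\hat w=\begin{cases}G(y)\,w&\text{if $j=J+1$, or if $j=J$ and $y=DD$},\\ G(CC)\,w&\text{otherwise}.\end{cases}
\end{equation}
Use the output and the ordinary update of $(\hat w,v)$, with one \emph{exception}: if $j\le J$ and the letter played is odd and agrees, the new plan is $(\omega(-1)\,w,v)$.
\end{enumerate}

The output at blocking step $J$ disagrees, and the output at blocking step $J+1$ is $\bar y$. Hence, no agent can bring $\rho$ up to $M$ by deviating alone. Below, we consider all automaton states that are reachable by arbitrary letters, including simultaneous deviations.

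\subsection{Length of the memory}

We first show that $|\hat w|\le W$. Ordinary steps preserve this bound, and $W$ consecutive ordinary steps reduce any such word to a suffix of $(DD)^Z$. Each series of blocking steps is preceded by at least $N$ ordinary steps, and adds at most $(J+2)W_0$ letters. The bound follows by induction.

Next, $N$ ordinary updates on the same letters make any two such plans equal. Indeed, after $W$ updates, both words are suffixes of $(DD)^Z$, so all further outputs are even. An odd letter then restarts both plans. If the next $W+b$ letters are all even, both words become empty and both registers consist of the last $b-1$ letters.

Now let two copies of the automaton read the same letters from arbitrary reachable states. After $k+M$ letters, they have the same stored letters and the same $\rho$. Within $M$ further steps, $\rho$ equals either $M$ or $0$. In the first case, the copies coincide. In the second, the next $N$ steps are ordinary, after which they coincide. Thus, the last $k+K$ letters determine the automaton state.

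For $m\ge k+K$ and $h\in\Omega^m$, let $\pi(h)$ be the output after reading $h$. By the preceding paragraph, $\pi$ reproduces the automaton after every continuation of $h$. All rules commute with the mirror image, so $\pi(h^*)=\pi(h)^*$. After reading $y_1\cdots y_m$, we have $\rho=M$, and $\pi$ follows $Y$.

\subsection{Bounds on the levels}

We claim that, whenever $\rho<M$, every suffix $w'$ of $\hat w$ satisfies
\begin{equation}
z_i(w',v)\le z_0,\quad\text{and}\quad z_i(w',v)\le z_0-2p\ \text{ if $w'$ begins with an odd letter}. \label{levels}
\end{equation}
This holds for the restart plan and for empty words. It is preserved by deleting the first letter and by prepending $G(CC)$ or $\omega(-1)$. Only blocking steps $J$ and $J+1$ remain to be checked.

An agreeing letter at a blocking step $j<J$ replaces $w$ by $\omega(a-b)w$ or $\omega(-1)w$, and lowers the level by at least $\eta$. At step $J$, it raises the level by at most $g<p$. Since $J\eta=4p$, we have $z_i(w,v)\le z_0-3p$ at steps $J$ and $J+1$. Any suffix of $G(y)$ adds at most $p$, which proves Eq.~(\ref{levels}).

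\subsection{Losses during the punishment}

Let $\lambda_i(w,v)$ be the discounted loss of the sequence consisting of $w$ followed by the outputs of $v$. For $|w|\le W$,
\begin{equation}
\left|\lambda_i(w,v)-\frac g{1-\gamma}-z_i(w,v)\right|\le c_0(1-\gamma),\qquad c_0=W^2p+W\beta_0 .
\end{equation}
Suppose that both agents obey $\pi$ from a state with $\rho<M$, and index the successive plans by $n=0,1,\dots$. Then $\rho$ stays below $M$ and the exception never occurs. Telescoping gives
\begin{equation}
\ell_i=\lambda_i(\hat w_0,v_0)+\sum_{n\ge1}\gamma^n\left[\lambda_i(\hat w_n,v_n)-\lambda_i(w_n,v_n)\right].
\end{equation}
Blocking step $J+1$ does not occur for $n\ge1$, because the output at step $J$ disagrees. All words prepended in this sum therefore have zero excess, and each bracket is at most $2c_0(1-\gamma)$ in absolute value. Any $N$ consecutive steps contain at most $J+2$ blocking steps. Hence,
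\begin{equation}
\left|\ell_i-\frac g{1-\gamma}-z_i(\hat w_0,v_0)\right|\le c_0(1-\gamma)+2c_0(J+2)\frac{1-\gamma}{1-\gamma^N}. \label{error}
\end{equation}
As $\gamma\to1$, the right-hand side tends to $2c_0(J+2)/N$. Put $\mu=\min(t,\eta)$. Since $c_0$ and $J$ do not depend on $N$, we can choose $N$ and then $\gamma_0$ so that, for $\gamma>\gamma_0$, the right-hand side of Eq.~(\ref{error}) is at most $\mu/4$ and
\begin{equation}
(1-\gamma)(Wp+\beta_0)\le\mu/4,\qquad \gamma g>s-\delta . \label{gamma0}
\end{equation}
These choices depend only on the game and $\delta$.

\subsection{Deviations}

At a following step, the play is a tail of $Y$ or $Y^*$, with loss at most $(s-\delta)/(1-\gamma)$. Since $z_0>\mu/4$, Eq.~(\ref{error}) shows that a deviation loses at least $\gamma g/(1-\gamma)$. This is larger by Eq.~(\ref{gamma0}).

At any other step, let agent $i$ deviate and produce $x$. Let $z$ and $z'$ be the levels $z_i(\hat w,v)$ at the current and next steps. Levels are at most $Wp+\beta_0$ in absolute value, so Eqs.~(\ref{error}) and (\ref{gamma0}) give
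\begin{equation}
u_i(x)+\gamma\ell_i(hx)-\ell_i(h)\ge\Gamma-\frac{3\mu}4,\qquad\Gamma=u_i(x)-g+z'-z .
\end{equation}
It suffices to show that $\Gamma\ge\mu$. Unless the exception applies, the plan restarts, and the next step is ordinary or is blocking step $0$. Then $z'=z_0$, and there are three cases.
\begin{itemize}
\item If the output is $DD$, then $u_i(x)=s$ and $z\le z_0$. Thus, $\Gamma\ge s-g\ge3\eta$.
\item If the output is $CC$, then $u_i(x)=t$ and $z\le z_0-g$. The latter follows from Eq.~(\ref{levels}) applied to the rest of $\hat w$, or from $z_0\ge\beta_0+p$ if $\hat w$ is empty. Thus, $\Gamma\ge t$.
\item If the output is odd, then $z\le z_0-2p$. Thus, $\Gamma\ge2p-g>p$.
\end{itemize}
If the exception applies, the output is $DD$, $u_i(x)=s$, and $z=z_i(w,v)$. The word $\omega(-1)$ lowers the level by $\eta$, and the word prepended at the next step lowers it by at most $\eta$. Thus, $\Gamma\ge s-g-2\eta\ge\eta$.

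Eq.~(\ref{IC}) therefore holds at every state. \qed

\section{Cycles with a prescribed frequency \label{appB}}

\begin{lem}\label{cycles}
Let $0<f<1$ and $\zeta>0$. Suppose that the fractions $a_m/b_m$ tend to $f$ and that $b_m\le e^{(H(f)-\zeta)m}$. Then $a_m/b_m$ is the frequency of an $m$-cycle for all sufficiently large $m$.
\end{lem}

\begin{pf}
Write $0$ for $CC$, $1$ for $DD$, and $a/b$ for $a_m/b_m$. The weight of a word is its number of ones. Two words are adjacent if they differ in one position.

Consider a connected family of words of length $m$ in which all rotations of all members are distinct. The rotations of each member form a cycle in the de Bruijn graph. Two adjacent members have rotations $0w$ and $1w$, and exchanging the successors of these two vertices joins their cycles. Doing so along a spanning tree produces a single $m$-cycle, whose frequency is the mean weight of the family divided by $m$. It therefore suffices to find such a family with mean weight $ma/b$.

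Let $l=\lceil\sqrt m\rceil$. Fix ones in positions $1,\dots,l$, and zeros in positions $l+1$, $m$, and $2l,3l,\dots$. Any word of this form contains $1^l$ exactly once cyclically, so all rotations of all such words are distinct. Reserve six of the free positions, leaving $d=m-O(\sqrt m)$ others. For $z\in\{0,1\}^d$ and $0\le j\le6$, let $(z,j)$ be the word with $1^j0^{6-j}$ in the reserved positions and $z$ in the others.

Put $\nu=\lfloor ma/b\rfloor-l-3$ and $n=6b$. The words $z$ of weight $\nu$ or $\nu+1$ form a connected graph with at least $\binom d\nu=e^{(H(f)-o(1))m}$ vertices. For large $m$, we can choose a connected set of $2n$ of them. For $n$ of these words $z$, include $(z,j)$ for three consecutive values of $j$, one of which is $3$. For the other $n$, do the same with four consecutive values. The resulting family is connected and has $7n$ members.

The weight of $(z,3)$ is within 1 of $ma/b$. Thus, the family has the required mean weight when the sum of $j-3$ over its members equals a certain integer in $[-7n,7n]$. This integer does not depend on which consecutive values were chosen. Each triple can contribute $-3$, $0$, or $3$, and each quadruple can contribute $-6$, $-2$, $2$, or $6$. The attainable sums are
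\begin{equation}
-9n+3x+4y,\qquad0\le x\le2n,\quad0\le y\le3n .
\end{equation}
For an integer $v\in[2n,16n]$, the interval $[0,3n]\cap[(v-6n)/4,v/4]$ has length at least $n/2\ge3$. It contains an integer $y\equiv v\pmod3$, and $x=(v-4y)/3$ is then an integer in $[0,2n]$. Hence, every integer in $[-7n,7n]$ is attainable. \qed
\end{pf}

\end{document}
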